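# Sharp estimation of the class shift in semiparametric discriminant analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the estimation of the shift $\mu$ between two univariate samples, of sizes $m\ge n$, that become $N(0,1)$ and $N(\mu,1)$ after a common unknown increasing transformation. Lin & Jeon (2003) obtained the parametric rate for fixed $\mu$, and efficient estimation for fixed $\mu$ is well understood. We give finite-sample results whose constants depend on neither $\mu$, the class sizes nor the transformation. They are governed by $K$, the expected number of training observations misclassified by the Bayes rule. The information about $\mu$ has exact order $K\log(en/K)$. One rank estimator has sub-Gaussian tails at this scale, up to $K^{1/2}$ standard errors, and is within $K^{-1/2}$ times a power of $\log K$ of its efficient normal law. It attains the local minimax bound, including the constant, whenever $K\to\infty$. As $n\to\infty$, it is uniformly efficient on $|\mu|\le(2\log m)^{1/2}+(2\log n)^{1/2}-\varepsilon$ for each fixed $\varepsilon>0$. If $-\varepsilon$ is replaced by $+\varepsilon$, no estimator is uniformly consistent.

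*Some key words:* Berry–Esseen bound; Binormal model; Class imbalance; Minimax risk; Monotone transformation; Rank estimator; Semiparametric efficiency.

## 1. INTRODUCTION

The transnormal classifier of Lin & Jeon (2003) requires, for each predictor, an estimate of the difference $\mu$ between the transformed class means. Their Theorem 1 treats equal variances and a transformation with bounded derivative. It shows that a trimmed normal-scores estimator has error $O_p(m^{-1/2}+n^{-1/2})$, with a constant that depends on $\mu$. This dependence matters most for the best predictors. When the transformation is unknown, the shift can be measured only where the samples overlap, and a good predictor has little overlap.

We determine the attainable accuracy as a function of $\mu$, $m$ and $n$ together, first in order of magnitude and then with the sharp constant. We also find how large $\mu$ may be before estimation becomes impossible. The information is evaluated in §2, where earlier work is also reviewed. The estimator, the main theorem and the matching lower bounds are in §3. Some special cases are worked out in §4, and §5 describes the limits of the results. The main proofs are in the appendices.

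## 2. THE SEMIPARAMETRIC MODEL

### 2.1. Notation

As in Lin & Jeon (2003, §3.3), we work with one predictor and equal variances, and call the larger class positive. The observations $X_+^1,\dots,X_+^m$ and $X_-^1,\dots,X_-^n$ are independent, with fixed sizes $m\ge n\ge1$, and
$$U_i=g(X_+^i)\sim N(0,1),\qquad V_j=g(X_-^j)\sim N(\mu,1).\tag{1}$$
The unknown function $g$ is strictly increasing. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

For a candidate shift $\theta$, put
$$p(z)=m\phi(z),\quad q_\theta(z)=n\phi(z-\theta),\quad w_\theta=p+q_\theta,\quad K(\theta)=\int\min(p,q_\theta).$$
Thus $K(\theta)$ is the expected number of training errors of the Bayes rule whose priors are proportional to $m$ and $n$. For $\theta>0$ define
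$$b(\theta)=\max\{0,\ \theta/2-\theta^{-1}\log(m/n)\},\qquad a(\theta)=\theta-b(\theta),$$
and extend $a$ and $b$ as odd functions. Both are continuous and nondecreasing, and $|a|\ge|\theta|/2\ge|b|$. Moreover $m\phi(a)\ge n\phi(b)$, with equality if $b\ne0$, in which case $p$ and $q_\theta$ cross at $a$. We have
$$n\bar\Phi(|b|)\le K(\theta)\le2n\bar\Phi(|b|).\tag{2}$$
Indeed, if $b>0$ then $K=m\bar\Phi(a)+n\bar\Phi(b)$, and $\bar\Phi/\phi$ is decreasing. If $b=0$ and $\theta\ge0$, then $q_\theta\le p$ on $(-\infty,\theta]$, so $n/2\le K\le n$.

### 2.2. The information

Let $Z\sim N(0,1)$, and let $f$ be smooth with $f$ and $f'$ bounded. Integration by parts gives
$$E\{f'(Z)-Zf(Z)\}=0,\qquad E\{f'(Z)-Zf(Z)\}^2=E\{f(Z)^2+f'(Z)^2\}.\tag{3}$$
Suppose that $\theta$ moves at unit speed while $g$ moves with velocity $f\circ g$. On the transformed scale the scores of the two classes are $f'-zf$ and $f'+(z-\theta)(1-f)$. By (3), the Fisher information of the whole sample is
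$$\mathcal E_\theta(f)=\int p\,(f^2+f'^2)+\int q_\theta\{(1-f)^2+f'^2\}.$$

**Definition 1.** The information $I(\theta)$ is the minimum of $\mathcal E_\theta$ over locally absolutely continuous functions. The minimiser is $h_\theta$, and the efficient scores are
$$\chi_\theta(z)=h_\theta'(z)-zh_\theta(z),\qquad\psi_\theta(z)=h_\theta'(z)+(z-\theta)\{1-h_\theta(z)\}.$$

Appendix 1 shows that $h_\theta$ exists, is unique and solves the linear equation $(w_\theta h')'=w_\theta h-q_\theta$. It also establishes the following evaluation.

**Proposition 1.** *For all $m\ge n\ge1$ and all real $\theta$,*
$$I(\theta)\asymp K(\theta)\log\{en/K(\theta)\}.\tag{4}$$
*If $b=b(\theta)$ satisfies $|b|\ge1$, then, with an absolute constant in the remainder,*
$$I(\theta)=n\phi(b)\,\frac{|\theta|}{\pi}\,\sin\Big(\frac{\pi b}{\theta}\Big)\{1+O(b^{-2})\}.\tag{5}$$

### 2.3. Relationship with earlier results

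Model (1) is a two-sample transformation model, and is also the equal-variance binormal model for receiver operating characteristic curves. The closest earlier work is the efficiency theory for a fixed parameter. The description of efficient scores by a Sturm–Liouville equation goes back to Bickel (1986); see also Bickel et al. (1993). Definition 1 is an instance of that theory and is not new. Cuzick (1988) studied rank regression, and Bickel & Ritov (1997) proved local asymptotic normality of the ranks. For the binormal model, Hsieh & Turnbull (1996) developed generalised least squares, and Cai & Moskowitz (2004) proposed efficient estimation by profile likelihood.

High-dimensional versions of transnormal discriminant analysis were analysed by Han et al. (2013), Zhao & Wegkamp (2014), Mai & Zou (2015) and Jiang & Leng (2016). This literature provides exponential upper bounds on estimation errors.

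To our knowledge, neither line of work gives the sharp dependence on a growing shift, efficiency that is uniform in the shift and the imbalance, or the threshold for consistency. These are the contributions of the present paper.

## 3. THE ESTIMATION PROCEDURE

### 3.1. A preliminary estimator

Let $\hat F_+$ and $\hat F_-$ be the empirical distribution functions of the classes, and let $G_\pm(z)=\inf\{x:\hat F_\pm(x)\ge\Phi(z)\}$. Define
$$\tilde\mu=\sup\big[\theta:\ G_+\{a(\theta)\}<G_-\{-b(\theta)\}\big].\tag{6}$$
The left side of the inequality is nondecreasing in $\theta$ and the right side is nonincreasing. Its population version is $\theta<\mu$. If the samples are completely separated then $\tilde\mu=\pm\infty$.

Reading the shift from one point of the empirical receiver operating characteristic curve is classical (Green & Swets, 1966). The functions $a$ and $b$ select a point at which this gives the optimal order of error.

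### 3.2. Estimation of the shift

Suppose that $K(\theta)\ge20$, and define $\zeta>0$ by $m\bar\Phi(\zeta)=\log^2K(\theta)$. We replace $\psi_\theta$ in each tail beyond $\pm\zeta$ by its conditional mean under $N(\theta,1)$. Since $q_\theta\psi_\theta=-\{q_\theta(1-h_\theta)\}'$, the result is
$$\Psi_\theta(z)=\begin{cases}\{1-h_\theta(\zeta)\}\,\phi(\zeta-\theta)/\bar\Phi(\zeta-\theta)&\text{if }\zeta<z\le\infty;\\ \psi_\theta(z)&\text{if }|z|\le\zeta;\\ -\{1-h_\theta(-\zeta)\}\,\phi(\zeta+\theta)/\bar\Phi(\zeta+\theta)&\text{if }-\infty\le z<-\zeta.\end{cases}$$
With $\hat g=\Phi^{-1}\circ\hat F_+$, put
$$S(\theta)=\sum_{j=1}^n\Psi_\theta\{\hat g(X_-^j)\}.$$
The estimator $\hat\mu$ is computed as follows.

*Step 1.* Find $\tilde\mu$ from (6). If it is infinite, return it.

*Step 2.* Round $\tilde\mu$ to the nearest multiple $\check\mu$ of $2^{-\nu}$, where $\nu=\lceil\log_4I(\tilde\mu)\rceil$. If $K(\check\mu)<20$, return $\tilde\mu$.

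*Step 3.* Truncate $S(\check\mu)/I(\check\mu)$ at $\pm I(\check\mu)^{-1/2}\log K(\check\mu)$, add it to $\check\mu$, and return the sum.

Scoring one class against the empirical distribution of the other follows Orban & Wolfe (1982) and Lin & Jeon (2003). The one-step correction of a rounded estimator is due to Le Cam; see van der Vaart (1998, §5.7). The usual fixed-parameter analysis does not apply here. The score becomes increasingly steep as $|\mu|$ grows, and under strong imbalance the crossing point can lie beyond every positive observation. Appendices 2 and 3 deal with these difficulties and prove our main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Assume (1), with any $m\ge n\ge1$, any real $\mu$ and any strictly increasing $g$. Put $K=K(\mu)$ and $I=I(\mu)$. Then*
$$\mathrm{pr}\big(I^{1/2}|\hat\mu-\mu|>t\big)\le Ce^{-ct^2}\qquad(0\le t\le K^{1/2}),\tag{7}$$
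*and, if $K\ge3$,*
$$\sup_{t\in R}\big|\mathrm{pr}\{I^{1/2}(\hat\mu-\mu)\le t\}-\Phi(t)\big|\le C\,\frac{(\log K)^C}{K^{1/2}}.\tag{8}$$

For fixed $\mu$, (2) and (4) show that $I$ is of order $n$, so the rate of Lin & Jeon (2003) is recovered. In general, as $K\to\infty$ the error has order $\{K\log(en/K)\}^{-1/2}$.

### 3.3. Optimality

In the lower bounds we also allow the estimator to use other predictors. Let (1) be the first coordinate of a $d$-dimensional model in which the transformed classes are normal with unit variances and a common nonsingular correlation matrix $Q$. Put $A=(Q^{-1})_{11}\ge1$, so that $A=1$ when $d=1$. The matrix $Q$ and the other shifts and transformations may be known. The next theorem is proved in Appendix 4.

**Theorem 2.** *Fix $m\ge n\ge1$ and $\mu$, and put $K=K(\mu)$ and $I=I(\mu)$. Let $T$ be any estimator of the first shift, not necessarily based on ranks.*

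*(i) For $0<s\le cK^{1/2}$,*
$$\sup_{|\theta-\mu|\le sI^{-1/2}}\ \sup_g\ E_{\theta,g}\min\{I(T-\theta)^2,4s^2\}\ \ge\ \Big[1+C\Big\{\frac1{s^2}+\frac s{K^{1/2}}+\frac{A-1}{\log(en/K)}\Big\}\Big]^{-1}.\tag{9}$$
*For $T=\hat\mu$, the left side tends to $1$ whenever $s\to\infty$ and $s/K^{1/2}\to0$.*

*(ii) If $b(\mu)>0$, then for every $D>0$,*
$$\max_{\theta\in\{\mu,\mu+D\}}\ \sup_g\ \mathrm{pr}_{\theta,g}(|T-\theta|\ge D/2)\ge4^{-K}/2.$$

Thus, in model (1), $\hat\mu$ is locally minimax with the sharp constant along every sequence for which $K\to\infty$. If also $A$ is bounded and $K/n\to0$, it remains so among estimators that use all the predictors.

**Corollary 1.** *In model (1), let $n\to\infty$, with $m\ge n$ and $\mu$ varying arbitrarily. Then $I(\mu)^{1/2}(\hat\mu-\mu)\to N(0,1)$ in distribution if and only if $K(\mu)\to\infty$. Put*
$$B=(2\log m)^{1/2}+(2\log n)^{1/2}$$
*and fix $\varepsilon>0$. The convergence is uniform over $g$ and $|\mu|\le B-\varepsilon$. No estimator is uniformly consistent over $g$ and $|\mu|\le B+\varepsilon$.*

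This is also proved in Appendix 4.

## 4. EXAMPLES

*Example 1.* **Equal class sizes.** If $m=n$ then $b=\mu/2$, and (5) gives $I(\mu)\sim n|\mu|\phi(\mu/2)/\pi$ as $|\mu|\to\infty$. If $\mu^2=8\rho\log n$ for a fixed $\rho\in(0,1)$, the optimal error has order $n^{-(1-\rho)/2}(\log n)^{-1/4}$. With $g$ known it would have order $n^{-1/2}$.

*Example 2.* **A rare class.** If $\mu^2\le2\log(m/n)$ then $b=0$ and $I(\mu)\asymp n$. A large positive class therefore preserves the parametric rate over a growing range of shifts. If $b\to\infty$ and $b/\mu\to0$, then $I(\mu)\sim nb\phi(b)$.

*Example 3.* **Many predictors.** Suppose that each of $d\ge2$ predictors satisfies (1), with any dependence between them, and that $\log d=o\{\min_jK(\mu_j)\}$. By (7) and the union bound,
$$\max_jI(\mu_j)^{1/2}|\hat\mu_j-\mu_j|=O_p\{(\log d)^{1/2}\}.$$
Each predictor is estimated at its own scale, and the shifts need not be bounded.

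## 5. DISCUSSION

The quantities $K$ and $I$ have different roles. The first controls the normal approximation and the second is the precision. Their ratio $I/K$ has order $\log(en/K)$ because the overlap occupies an interval of length about $\{\log(en/K)\}^{-1/2}$ on the transformed scale.

We have not optimised the constants or the power of the logarithm in (8). The trimming was chosen to suit the proof, and its performance in small samples has not been examined. Unequal variances, Cases 2 and 3 of Lin & Jeon (2003), are not covered. For a fixed shift and correlated predictors, we do not claim efficiency among estimators that use all the coordinates.

## APPENDIX 1

### Properties of the information

Put $\gamma(z)=1+|z|$. We use the standard normal estimates
$$\bar\Phi(x)\asymp\frac{\phi(x)}{\gamma(x)},\qquad\bar\Phi(x+y)\le e^{-y^2/2}\bar\Phi(x),\qquad\int_0^x\frac{dz}{\phi(z)\gamma(z)^j}\lesssim\frac1{\phi(x)\gamma(x)^{j+1}},\tag{A1}$$
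for $x,y\ge0$ and $j=0,2$.

Until Lemma 3, the argument $\theta$ is suppressed. Put $\ell=\gamma(b)$ and $\kappa=n\phi(b)$, and define $\bar a\ge|a|$ by $p(\bar a)=\kappa$. By (2) and (A1),
$$\kappa\asymp K\ell,\qquad\ell^2\asymp\log(en/K),\qquad m\bar\Phi(\bar a)\lesssim K.\tag{A2}$$
Since $b$ is 1-Lipschitz, changing $\theta$ by $O(1/\ell)$ changes $\ell$, $\kappa$ and $K$ by bounded factors. By reflection, it suffices to prove Proposition 1 and Lemma 2 for $\theta\ge0$.

**Lemma 1.** *The minimiser $h$ exists, is unique and smooth, and satisfies $0\le h\le1$ and $I=\int ph=\int q(1-h)$. The function $u=wh'$ satisfies $u'=ph-q(1-h)$. If $\theta\ge0$, then*
$$0\le u(z)\le\min\{I,\ m\Phi(z),\ n\bar\Phi(z-\theta)\},\qquad h(0)\le2I/m,\qquad1-h(\theta)\le2I/n.$$

*Proof.* On the Hilbert space with norm $\|f\|^2=\int w(f^2+f'^2)$ we have $\mathcal E(f)=\|f\|^2-2\int qf+n$. There is therefore a unique minimiser, characterised by $\langle h,f\rangle=\int qf$ for all $f$, and
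$$\mathcal E(f)=I+\|f-h\|^2.\tag{A3}$$
Truncation to $[0,1]$ does not increase $\mathcal E$, so $0\le h\le1$. Taking $f=h$ and $f=1$ in the characterisation gives the formulae for $I$. Taking compactly supported $f$ gives the equation for $u$, and hence smoothness. Both $u$ and $u'$ are integrable, so $u(\pm\infty)=0$. Integrating the equation from either end gives the upper bounds on $u$.

Put $\eta=q/w$, which is nondecreasing for $\theta\ge0$. Then $u'=w(h-\eta)$. Suppose that $u<0$ on a maximal open interval. As $u$ tends to zero at both ends, $u'$ is negative at some point of the interval and positive at a later one. This is impossible, because $h-\eta$ decreases there. Hence $h$ is nondecreasing, and the last two bounds follow from the formulae for $I$. $\square$

*Proof of Proposition 1.* Put $R=\int_0^\theta1/w$. By Lemma 1,
$$1-4I/n\le h(\theta)-h(0)\le IR.$$
Together with (A1), this gives
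$$\frac1I\le R+\frac4n,\qquad R\le\int_0^a\frac1p+\int_a^\theta\frac1q\lesssim\frac1{K\ell^2}.\tag{A4}$$
As $K\ell^2\lesssim n$, we obtain $I\gtrsim K\ell^2$. If $b\le1$, we also have $I\le\mathcal E(0)=n\lesssim K\ell^2$.

Now let $b\ge1$. Substituting $z=a+y$ gives
$$\kappa R=\int_{-a}^b\frac{e^{y^2/2}\,dy}{e^{-ay}+e^{by}}=\frac{\pi}{\theta\sin(\pi b/\theta)}+O(b^{-3}).\tag{A5}$$
The main term is the beta integral $\int_{-\infty}^\infty(e^{-ay}+e^{by})^{-1}dy$. On $y>0$ the error is at most $\int_0^by^2e^{-by/2}dy+e^{-b^2}/b$, and on $y<0$ the same bound holds with $a\ge b$ in place of $b$. Since $b/\theta\le1/2$, the main term has order $1/b$. Restricting the first integral in (A5) to $[0,1/b]$ shows that $1/R\lesssim K\ell^2$.

Suppose that a function $f$ with values in $[0,1]$ satisfies
$$f(z)\lesssim\frac{K\ell^2}{p(z)\gamma(z)},\qquad1-f(z)\lesssim\frac{K\ell^2}{q(z)\gamma(z-\theta)}.\tag{A6}$$
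Then, whatever the value of $b$,
$$\int pf^2+\int q_{\theta'}(1-f)^2\lesssim K\qquad(|\theta'-\theta|\le1/\ell).\tag{A7}$$
For the first integral, the set $|z|>\bar a$ has $p$-mass $O(K)$. By (A1) and (A6), its complement contributes $O[K^2\ell^4/\{\kappa\gamma(\bar a)^3\}]=O(K)$. For the second integral, split at $|z-\theta|=b$. The $q_{\theta'}$-mass outside is $O(K)$, and inside $q_{\theta'}\lesssim q$, so the same calculation applies.

Take $f(z)=R^{-1}\int_0^z1/w$ on $[0,\theta]$, with $f=0$ to the left and $f=1$ to the right. This satisfies (A6) by (A1), and $\int wf'^2=1/R$. Hence $I\le1/R+CK\lesssim K\ell^2$, which proves (4).

Finally, $KR\lesssim b^{-2}$ and $1/(nR)\lesssim\ell^2\bar\Phi(b)\lesssim b^{-2}$. The upper bound on $I$ and (A4) therefore give $IR=1+O(b^{-2})$, and (5) follows from (A5). $\square$

The minimiser $h$ itself satisfies (A6) and (A7). Indeed, Lemma 1 gives $h(z)\le2I/m+I\int_0^{|z|}1/p$ and the corresponding bound for $1-h$, and we now know that $I\asymp K\ell^2$.

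**Lemma 2.** *Put $r=(pq/w)(1+\theta h')$. Then*
$$|h'|\lesssim\ell,\qquad|\psi|\lesssim\ell+|z-\theta|,\qquad|\chi|\lesssim\ell\{1+\log_+(\kappa/p)\},\tag{A8}$$
$$q\psi'=-p\chi'=r,\qquad0<r\lesssim\ell\gamma\min(p,q),\qquad|(\log\psi')'|\le|z|+2|\theta|.\tag{A9}$$
*Moreover $\int p\chi=\int q\psi=0$, $\int(p\chi^2+q\psi^2)=I$, and*
$$\int p\chi^2e^{c|\chi|/\ell}+\int q\psi^2e^{c|\psi|/\ell}\lesssim I.\tag{A10}$$

*Proof.* On $[0,\theta]$ we have $w\ge\kappa$, so $h'\le I/\kappa\lesssim\ell$. Elsewhere Lemma 1 and (A1) give $h'\lesssim1$. This bounds $h'$ and $\psi$. For $|z|\le\bar a$, (A6) gives $\gamma h\lesssim\ell$. For $|z|>\bar a$ we then have $h\lesssim\ell/\gamma(\bar a)+\ell(|z|-\bar a)$, so that
$$|z|h\lesssim\ell(1+z^2-\bar a^2)=\ell\{1+2\log(\kappa/p)\}.$$
This proves (A8).

Differentiation gives $\psi'-\chi'=1+\theta h'$ and $p\chi'+q\psi'=u'-ph+q(1-h)=0$. These yield the identities in (A9). To bound $r$ it suffices to show that $\theta h'\lesssim\ell\gamma$. This follows from (A8) if $|z|\ge\theta/4$. Otherwise $|z|<\bar a/2$, and
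$$\theta h'\le2\bar aI/p\lesssim\ell\bar ae^{-3\bar a^2/8}\lesssim\ell.$$
Next, $h''=h-\eta+(z-\theta\eta)h'$, so $|\theta h''|\le(|z|+\theta)(1+\theta h')$. Since $\{\log(p/w)\}'=-\theta\eta$, the last part of (A9) follows.

The means and variances come from (3). On $\{p\ge\kappa\}$ the exponential factor in the first integral of (A10) is bounded. On the complement, for small $c$, the integrand is $O\{\ell^2(\kappa p)^{1/2}\}$, and its integral is $O\{\ell^2\kappa/\gamma(\bar a)\}=O(I)$. The second integral is handled in the same way, since (A8) implies $|\psi|\lesssim\ell\{1+\log_+(\kappa/q)\}$. $\square$

From now on, $K$, $I$ and $\ell$ without arguments are evaluated at $\mu$. We write $\|\cdot\|_\theta$ for the norm with weight $w_\theta$.

**Lemma 3.** *Let $\delta=\theta-\mu$ satisfy $|\delta|\le1/\ell$, and put $\Delta=h_\theta-h_\mu$. Each of*
$$\mathcal E_\theta(h_\mu),\qquad I(\theta),\qquad\int q_\mu(1-h_\theta)$$
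*equals $I\{1+O(|\delta|\ell)\}$, and $\|\Delta\|_\mu^2\lesssim\delta^2\ell^2I$.*

*Proof.* If $0\le f\lesssim\ell^2$ and $\int q_\mu f\lesssim I$, then
$$\int\frac{(q_\theta-q_\mu)^2}{q_\mu}f\lesssim\delta^2\ell^2I,\qquad\int|q_\theta-q_\mu|f\lesssim|\delta|\ell I.\tag{A11}$$
To see this, put $y=z-\mu$ and use $|q_\theta/q_\mu-1|\le|\delta|\gamma(y)e^{|\delta y|}$. This is $O(|\delta|\ell)$ for $|y|\le2\ell$. The rest of the first integral is at most
$$C\delta^2\ell^2n\int_{|y|>2\ell}\gamma(y)^2e^{2|y|}\phi(y)\,dy\lesssim\delta^2\ell^2ne^{-\ell^2}\lesssim\delta^2\ell^2K.$$
The second bound follows by the Cauchy–Schwarz inequality. The same argument applies with $\theta$ and $\mu$ exchanged.

Apply these bounds to $f_\mu=(1-h_\mu)^2+h_\mu'^2$, to the analogous $f_\theta$, and to $1-h_\theta$. Together with $I(\theta)\le\mathcal E_\theta(h_\mu)$ and $I\le\mathcal E_\mu(h_\theta)$, they give the first assertion.

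Two applications of (A3) give
$$\|\Delta\|_\mu^2+\|\Delta\|_\theta^2=\int(q_\theta-q_\mu)(f_\mu-f_\theta).$$
We have $|f_\mu-f_\theta|\le(\Delta^2+\Delta'^2)^{1/2}(f_\mu^{1/2}+f_\theta^{1/2})$. By Cauchy–Schwarz and (A11), the right side is at most $C|\delta|\ell I^{1/2}(\|\Delta\|_\mu+\|\Delta\|_\theta)$, which gives the second assertion. $\square$

## APPENDIX 2

### Rate of convergence of the preliminary estimator

Both estimators depend only on ranks, so in this appendix and the next we take $g$ to be the identity.

**Lemma 4.** *For $0<\delta\le1/\ell$, we have $\mathrm{pr}(|\tilde\mu-\mu|>\delta)\le8e^{-cI\delta^2}$.*

*Proof.* Let $G(z)$ be the sample quantile at level $\Phi(z)$ of $N$ independent standard normal variables, and let $0<x\le1$. Chernoff's binomial bound, with the relative entropy written as an integral, gives
$$\mathrm{pr}\{G(z)\ge z+x\}\le\exp\Big[-N\int_z^{z+x}\frac{\{\Phi(y)-\Phi(z)\}\phi(y)}{\Phi(y)\bar\Phi(y)}\,dy\Big],$$
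and similarly for the lower tail. For $|y-z|\le1$,
$$\frac{\phi(y)}{\Phi(y)\bar\Phi(y)}\gtrsim\gamma(z),\qquad|\Phi(y)-\Phi(z)|\gtrsim\phi(z)\min\{|y-z|,1/\gamma(z)\}.$$
Hence
$$\mathrm{pr}\{|G(z)-z|\ge x\}\le2\exp[-cN\phi(z)\min\{x,\gamma(z)x^2\}].\tag{A12}$$

If $\tilde\mu>\mu+\delta$, the inequality in (6) holds at $\theta=\mu+\delta$. If $\tilde\mu<\mu-\delta$, it fails at $\theta=\mu-\delta$. In either case one of the two sample quantiles is at least $\delta/2$ from its population value. At these values of $\theta$ we have $m\phi(a)\ge n\phi(b)\asymp K\ell$ and $\gamma(a)\ge\gamma(b)\asymp\ell$. Since $\delta\ge\ell\delta^2$, each of the four resulting bounds (A12) is at most $2\exp(-cK\ell^2\delta^2)$. $\square$

## APPENDIX 3

### Proof of Theorem 1

By enlarging $C$, we may assume that $K$ exceeds a large absolute constant. Put $L=\log K$, and write $x\preceq y$ if $x\le CL^Cy$. Call an event *likely* if its probability is at least $1-Ce^{-cL^2}$. Define
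$$W=\sum_{i=1}^m\chi_\mu(U_i)+\sum_{j=1}^n\psi_\mu(V_j).$$

We use Bernstein's inequality in the following form. Let $\xi_1,\dots,\xi_N$ be independent and identically distributed. Suppose that $NE\xi_1^2\preceq\ell^2$, and that $N\,\mathrm{pr}(|\xi_1|>x)\le Ce^{-cL^2}$ for some $x\preceq\ell$. Then it is likely that
$$\Big|\sum_i(\xi_i-E\xi_i)\Big|\preceq\ell.\tag{A13}$$
This follows by applying the usual inequality to $\xi_i1_{|\xi_i|\le x}$. By Cauchy–Schwarz, the truncation changes the total mean by at most $\{NE\xi_1^2\cdot N\,\mathrm{pr}(|\xi_1|>x)\}^{1/2}\preceq\ell$.

**Lemma 5.** *For each fixed $\theta$ with $|\theta-\mu|\le LI^{-1/2}$, it is likely that*
$$|S(\theta)-W+(\theta-\mu)I(\theta)|\preceq\ell.$$

*Proof.* Put $\delta=\theta-\mu$, so that $|\delta|\ell\lesssim LK^{-1/2}$. In this proof $q,r,\psi,\chi,\Psi,\kappa$ and $\bar a$ refer to $\theta$ unless marked otherwise. Define
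$$\tau=\log^2K(\theta)\asymp L^2,\qquad v(z)=m\bar\Phi(|z|)\asymp p(z)/\gamma(z),$$
and define $\zeta_x>0$ by $v(\zeta_x)=x\tau$. Thus $\zeta_3<\zeta_2<\zeta_1=\zeta<\zeta_{1/2}$.

*Step 1: Ranges of the samples.* Let
$$J=\{z:|z-\mu|\le|b(\mu)|+2L\},\qquad J_+=\{z:v(z)\ge e^{-\tau}\}.$$
By (A1), $\int_{J^c}q_\mu$, $\int_{J^c}q$ and $\int_{J_+^c}p$ are all at most $Ce^{-cL^2}$. It is therefore likely that every $V_j$ lies in $J$ and every $U_i$ lies in $J_+$.

On $J$ we have $|z|\ge|\mu|/2-2L$, and
$$|\theta|\preceq\gamma(z),\qquad|z-\theta|+|\psi|+|\psi_\mu|\preceq\ell,\qquad|q_\mu/q-1|\preceq K^{-1/2}.\tag{A14}$$
If $z\in J_+$ and $p(z)<\kappa$, then $\gamma(z)\gtrsim\ell$, so $\kappa/p\lesssim K/v\le Ke^\tau$. The same holds at $\mu$. By (A8) and $r/p=-\chi'$,
$$\sup_{J_+}(|\chi|+|\chi_\mu|)\preceq\ell,\qquad\int_{J_+}r/p\preceq\ell.\tag{A15}$$
Finally, $\kappa\ge1$ gives $|\theta|\le2\bar a\lesssim(\log m)^{1/2}$. Since $K\le m$, it follows that
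$$|\theta|\lesssim\gamma(z)\quad\text{whenever }v(z)\le K^{1/2}.\tag{A16}$$

*Step 2: The estimated transformation.* Put
$$M(z)=m\{\hat F_+(z)-\Phi(z)\},\qquad\lambda(z)=[\tau/\min\{v(z),K\}]^{1/2}.$$
It is likely that
$$|M(z)|\le\lambda(z)v(z)/4\quad\text{whenever }v(z)\ge\tau/2.\tag{A17}$$
To prove this, consider $z=0$ and the points at which $v$ is an integer not less than $\tau/2-1$. At each of them, Bernstein's inequality bounds $\mathrm{pr}(|M|>\lambda v/8)$ by $2\exp\{-c\tau\max(1,v/K)\}$. These bounds sum to $O(Ke^{-c\tau})$. Between neighbouring points $m\Phi$ changes by at most one, while $\lambda v\gtrsim\tau$. Monotonicity of $\hat F_+$ then gives (A17).

Condition on a positive sample that satisfies (A17) and lies in $J_+$. Evaluating (A17) at $\zeta_2$ and $\zeta_{1/2}$ gives
$$\zeta_3<\hat g(\zeta_2)<\zeta<\hat g(\zeta_{1/2}),\tag{A18}$$
and the reflected inequalities hold in the left tail.

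Let $|z|\le\zeta_2$, so that $|\hat g(z)|<\zeta$ and $\lambda(z)\le1$. Every $y$ between $z$ and $\hat g(z)$ has $v(y)\asymp v(z)$, and hence $\phi(y)\asymp\phi(z)$ and $\gamma(y)\asymp\gamma(z)$. Taylor expansion of $\Phi\{\hat g(z)\}=\Phi(z)+M(z)/m$ yields
$$|\hat g-z|\lesssim\lambda/\gamma,\qquad|\hat g-z-M/p|\lesssim\lambda^2/\gamma.\tag{A19}$$

*Step 3: The central region.* Put $H=(\Psi\circ\hat g-\psi)1_J$ and $J_0=J\cap[-\zeta_2,\zeta_2]$. Since $\lambda^2\le\tau/v+\tau/K$, (A9) and (A15) give the key estimate
$$\int_{J_0}\frac{r\lambda^2}{\gamma}\lesssim\tau\int_{J_+}\frac rp+\frac{\tau\ell}K\int\min(p,q)\preceq\ell.\tag{A20}$$

On $J_0$ we have $(\gamma+|\theta|)|\hat g-z|\lesssim1$. Where $v\le K^{1/2}$, this follows from (A16) and (A19). Elsewhere it follows from (A14), (A19) and $\lambda\preceq K^{-1/4}$. The bound on $(\log\psi')'$ in (A9) therefore implies
$$|H|\lesssim\psi'\lambda/\gamma,\qquad|H-\psi'M/p|\preceq\psi'\lambda^2/\gamma\qquad\text{on }J_0.$$
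Now $\psi'=r/q\lesssim\ell\gamma$, and $|q_\mu/q-1|\preceq K^{-1/2}\le\lambda$ on $J_0$. Using (A20), we obtain
$$\sup_{J_0}|H|\lesssim\ell,\qquad\int_{J_0}q_\mu H^2\preceq\ell^2,\qquad\Big|\int_{J_0}q_\mu H-\int_{J_0}\frac{rM}p\Big|\preceq\ell.\tag{A21}$$

*Step 4: The tails.* We show that
$$\sup_{J\setminus J_0}|H|\preceq\ell,\qquad\int_{J\setminus J_0}q_\mu|H|\preceq\ell.\tag{A22}$$
No sign has been assumed for $\theta$, so it suffices to treat $z>\zeta_2$. Put $\bar\psi=\Psi(\infty)$ and $\omega=\psi(\zeta_{1/2})-\psi(\zeta_3)$. By (A18),
$$|H(z)|\le|\bar\psi-\psi(z)|+\omega1_{z\le\zeta_{1/2}}.$$

The three intervals between $\zeta_3,\zeta_2,\zeta$ and $\zeta_{1/2}$ have lengths of order $1/\zeta$. By (A16), $q$ varies by a bounded factor over their union. Thus (A9) gives
$$\omega\lesssim\ell,\qquad\omega\int_{\zeta_3}^{\zeta_{1/2}}q\lesssim\frac1\zeta\int_{\zeta_3}^{\zeta_{1/2}}r\lesssim\ell\tau.\tag{A23}$$
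If $z\in J$ and $z>\zeta_2$, then
$$0\le\bar\psi\lesssim1+\max(0,\zeta-\theta)\lesssim1+|z-\theta|\preceq\ell.$$
With (A14), this proves the first part of (A22).

For $z>\zeta$ we have
$$\min\Big(\int_\zeta^zq,\ \int_z^\infty q\Big)\lesssim q(z)(z-\zeta).$$
If $z\le\theta$ or $z-\zeta\le1/\gamma(z-\theta)$, this holds because $q\lesssim q(z)$ on $[\zeta,z]$. Otherwise it follows by applying (A1) to the second integral.

The function $\psi$ is increasing, and $\bar\psi$ is its $q$-weighted mean on $(\zeta,\infty)$. The mean absolute deviation about the mean is at most twice that about the median. Hence
$$\int_\zeta^\infty q|\psi-\bar\psi|\le2\int_\zeta^\infty\psi'(z)\min\Big(\int_\zeta^zq,\int_z^\infty q\Big)dz\lesssim\ell\int_\zeta^\infty p(z)z(z-\zeta)\,dz=\ell\tau.$$

For $z\in[\zeta_2,\zeta]$ and $y\in[\zeta,\zeta_{1/2}]$, we have $|\bar\psi-\psi(z)|\le\omega+|\bar\psi-\psi(y)|$. These two intervals have comparable $q$-mass. By (A23), the bound $O(\ell\tau)$ therefore extends to the integral from $\zeta_2$. Since $q_\mu\lesssim q$ on $J$, (A22) follows.

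*Step 5: Linearisation.* By (A21) and (A22), we can apply (A13) to $H(V_j)$, conditionally on the positive sample. It is thus likely that
$$\Big|S(\theta)-\sum_j\psi(V_j)-\int_{J_0}rM/p\Big|\preceq\ell.$$
Integration by parts over the whole line gives $\int rM/p=-\int\chi'M=\sum_i\chi(U_i)$.

It remains to bound this integral outside $J_0$. On $[-\zeta_2,\zeta_2]\setminus J$ and on $J_+^c$ we have $|M|\le v$, so $r|M|/p\lesssim\ell\min(p,q)$. By Step 1 these sets contribute $O(\ell)$. On $J_+\setminus[-\zeta_2,\zeta_2]$ we have $|M|\le3\tau$, and (A15) applies. It is therefore likely that
$$\Big|S(\theta)-\sum_i\chi_\theta(U_i)-\sum_j\psi_\theta(V_j)\Big|\preceq\ell.\tag{A24}$$

*Step 6: Replacing $\theta$ by $\mu$.* With $\Delta=h_\theta-h_\mu$,
$$\chi_\theta-\chi_\mu=\Delta'-z\Delta,\qquad\psi_\theta-\psi_\mu=\Delta'-(z-\mu)\Delta-\delta(1-h_\theta).$$
By (3) and Lemma 3,
$$\int p(\chi_\theta-\chi_\mu)^2+\int q_\mu(\psi_\theta-\psi_\mu)^2\lesssim\delta^2\ell^2I\le L^2\ell^2,$$
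$$\int p(\chi_\theta-\chi_\mu)=0,\qquad\int q_\mu(\psi_\theta-\psi_\mu)=-\delta I(\theta)+O(L^2\ell).$$
The truncation conditions for (A13) hold by Step 1. Applying it to both differences and using (A24) completes the proof. $\square$

*Proof of Theorem 1.* The independent summands of $W$ are centred and have total variance $I$. By (A10), $Ee^{xW}\le e^{Cx^2I}$ for $|x|\le c/\ell$, and the third absolute moments sum to $O(\ell I)$. Since $I\asymp K\ell^2$, Chernoff's bound and the Berry–Esseen theorem give
$$\mathrm{pr}(|W|>tI^{1/2})\le2e^{-ct^2}\quad(0\le t\le K^{1/2}),\qquad\sup_t|\mathrm{pr}(W\le tI^{1/2})-\Phi(t)|\lesssim K^{-1/2}.\tag{A25}$$

By Lemma 4 and (A25), it is likely that $|\tilde\mu-\mu|\le LI^{-1/2}/4$ and $|W|\le LI^{1/2}/4$. On this event Lemma 3 shows that $\nu$ has at most two possible values, and that $|\check\mu-\mu|\le(L/4+1)I^{-1/2}$. Thus $\check\mu$ belongs to a deterministic set of $O(L)$ points. It is likely that Lemma 5 holds at all of them, and then
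$$\big|I^{1/2}\{\check\mu+S(\check\mu)/I(\check\mu)-\mu\}-I^{-1/2}W\big|\preceq K^{-1/2}.$$
Here we used $I(\check\mu)/I=1+O(LK^{-1/2})$. In particular $|S(\check\mu)|/I(\check\mu)\le(L/2+2)I^{-1/2}$, so the final truncation in §3.2 has no effect. Hence it is likely that
$$|I^{1/2}(\hat\mu-\mu)-I^{-1/2}W|\preceq K^{-1/2}.$$
With (A25), this proves (8). It also proves (7) for $t\le C_1L$, for any fixed $C_1$.

Now let $C_1L\le t\le I^{1/2}/\ell$. If $|\tilde\mu-\mu|\le tI^{-1/2}/2$, the values of $K(\cdot)$ and $I(\cdot)$ at $\tilde\mu$ and $\check\mu$ are comparable to those at $\mu$. The rounding and truncation then ensure that $|\hat\mu-\tilde\mu|\le C_1LI^{-1/2}/2$, for a large enough absolute $C_1$. Lemma 4 gives (7) in this range. Since $I^{1/2}/\ell\asymp K^{1/2}$, any remaining values of $t$ are covered by reducing $c$. $\square$

## APPENDIX 4

### Proofs of Theorem 2 and Corollary 1

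We use the van Trees inequality (Gill & Levit, 1995) with the squared-cosine prior. Suppose that a family of positive densities is continuously differentiable in $\theta\in[\mu-\delta,\mu+\delta]$, with centred scores and Fisher information at most $\bar I$. Then every estimator $T$ satisfies
$$\sup_\theta E_\theta(T-\theta)^2\ge(\bar I+\pi^2/\delta^2)^{-1}.$$

*Proof of Theorem 2(i).* Put $\delta=sI^{-1/2}$, which is at most $1/\ell$ if $c$ is small enough. Let $h=h_\mu$, and define $g_\theta$ by
$$\partial g_\theta(x)/\partial\theta=h\{g_\theta(x)\},\qquad g_\mu(x)=x.$$
As $h$ is smooth and Lipschitz, each $g_\theta$ is a smooth increasing bijection, and $\partial\log g_\theta'/\partial\theta=h'\circ g_\theta$. Keep the other coordinates fixed.

Let $Z$ be a transformed observation in the submodel $(\theta,g_\theta)$, and put $Y=\{Q^{-1}(Z-EZ)\}_1$. The score is $h'(Z_1)-h(Z_1)Y$ in the positive class and $h'(Z_1)+\{1-h(Z_1)\}Y$ in the negative class. Since $\mathrm{var}(Y)=A$ and $\mathrm{cov}(Y,Z_1)=1$, the variable $Y-(Z_1-EZ_1)$ is $N(0,A-1)$ and independent of $Z_1$. By (3), the scores are centred. By (3), Lemma 3 and (A7), the total information is
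$$\mathcal E_\theta(h)+(A-1)\int\{ph^2+q_\theta(1-h)^2\}\le I\{1+C\delta\ell+C(A-1)/\ell^2\}.$$

Project $T$ onto $[\mu-\delta,\mu+\delta]$. The squared error of the projection is at most $\min\{(T-\theta)^2,4\delta^2\}$. The van Trees inequality now gives (9), because $\delta\ell\asymp sK^{-1/2}$ and $\ell^2\asymp\log(en/K)$.

If $s\to\infty$ and $s/K^{1/2}\to0$, then $I(\theta)/I\to1$ and $K(\theta)\asymp K$ uniformly on the interval. For $T=\hat\mu$, (8) gives the normal limit and (7) gives uniform integrability of the truncated loss. The risk therefore tends to one uniformly. $\square$

*Proof of Theorem 2(ii).* Put $a=a(\mu)$ and $b=b(\mu)$. Compare the shift $\mu$ and transformation $x$ with the shift $\mu+D$ and transformation $x+Df(x)$. Here $f$ is smooth and nondecreasing, equals zero on $(-\infty,a]$ and equals one on $[a+\epsilon,\infty)$.

The two joint densities coincide when, in the first coordinate, all positive observations are below $a$ and all negative ones are above $a+\epsilon$. As $\epsilon\downarrow0$, the probability of this event tends to
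$$\Phi(a)^m\Phi(b)^n\ge4^{-m\bar\Phi(a)-n\bar\Phi(b)}=4^{-K},\tag{A26}$$
since $1-x\ge4^{-x}$ on $[0,1/2]$. No value of $T$ is at distance less than $D/2$ from both shifts. The two error probabilities therefore sum to at least the probability of this event. $\square$

*Proof of Corollary 1.* Sufficiency of $K\to\infty$ follows from (8). If $K$ is bounded along a subsequence, then (2) and $n\to\infty$ force $b\ne0$ eventually along it. By (A26) and reflection, the samples are completely separated with probability at least $4^{-K}$. On that event $\hat\mu$ is infinite, so the normal limit fails.

Direct calculation gives $b(B)=(2\log n)^{1/2}$, and $b$ has slope at least $1/2$ wherever it is positive. For large $n$ and $|\mu|\le B-\varepsilon$, (2) gives
$$K(\mu)\ge n\bar\Phi\{(2\log n)^{1/2}-\varepsilon/2\}\to\infty,$$
so (8) gives uniform convergence. On the other hand $K(B)\le2n\bar\Phi\{(2\log n)^{1/2}\}\to0$. Theorem 2(ii), with $\mu=B$ and $D=\varepsilon$, rules out uniform consistency on $|\mu|\le B+\varepsilon$. $\square$
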